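\documentclass[10pt]{article}

\usepackage{charter}
\usepackage{fullpage}
\usepackage{titlesec}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\defn{\,\coloneqq\,}
\def\zer{\mathsf{zer}}
\def\abm{{\bm{a}}}
\def\dbm{{\bm{d}}}
\def\ebm{{\bm{e}}}
\def\pbm{{\bm{p}}}
\def\ubm{{\bm{u}}}
\def\xbm{{\bm{x}}}
\def\ybm{{\bm{y}}}
\def\zbm{{\bm{z}}}
\def\Abm{{\bm{A}}}
\def\zerobm{\bm{0}}
\def\xbmast{{\bm{x}^\ast}}
\def\Tsf{{\mathsf{T}}}
\def\Ssf{{\mathsf{S}}}
\def\Dsf{{\mathsf{D}}}
\def\Gsf{{\mathsf{G}}}
\def\Isf{{\mathsf{I}}}
\def\R{\mathbb{R}}

\begin{document}

\title{A Direct Proof of the Convergence Rate of Regularization by Denoising}
\author{Claude}
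\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, from the definitions, of the $O(1/t)$ last-iterate bound of Liu, Sun, and Kamilov for multispectral regularization by denoising (MS-RED). Earlier proofs apply the Baillon--Haddad theorem to the data-fidelity term and then bring in the denoiser by the calculus of cocoercive or nonexpansive operators. Here both terms are tested against the same vector. This gives two one-line estimates whose sum is already the required inequality, and the classical telescoping argument finishes the proof. The hypotheses, the range of step-sizes, and the constant are those of the original theorem, and no result of operator theory is invoked.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

\emph{Regularization by denoising (RED)}~\cite{Romano} reconstructs an image by combining a measurement model with a denoiser. A general denoiser does not arise from any penalty function~\cite{Reehorst}, so there may be no objective for the iteration to decrease. Progress is measured instead by the residual of a fixed-point equation. Liu, Sun, and Kamilov~\cite[Theorem~1]{Liu} proved that the squared residual of the last iterate is $O(1/t)$ when the data-fidelity term is smooth and convex and the denoiser is nonexpansive.

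The work in that theorem lies in showing that the RED operator is \emph{cocoercive} with the right constant. The proof in~\cite{Liu}, like its block-coordinate predecessor~\cite{Sun}, obtains this from the Baillon--Haddad theorem~\cite{Baillon} and several rules of monotone operator theory~\cite{Bauschke}. The passage from cocoercivity to the rate is classical. It goes back at least to Br\'ezis and Lions~\cite{Brezis}, has a potential-function version due to Diakonikolas and Wang~\cite{Diakonikolas}, and is stated with exactly the constant needed here by Gorbunov, Loizou, and Gidel~\cite[Theorem~2.2]{Gorbunov}.

In this note, we keep the classical ending and replace the operator theory by one computation. Given two points, we test the data-fidelity term and the denoiser against a single vector formed from the \emph{whole} RED operator. The two estimates are linear in the increments of the two terms, so they can simply be added. We never need to show that either term is cocoercive on its own. Section~\ref{Sec:Comparison} describes what this saves and credits the ingredients, and Section~\ref{Sec:Proof} contains the complete proof.

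\section{Method and Result}

\subsection{Problem Formulation}

An image $\xbm \in \R^n$ is to be estimated from noisy measurements $\ybm = \Abm\xbm + \ebm$. We are given a data-fidelity term $g: \R^n \to \R$, such as $\frac{1}{2}\|\ybm - \Abm\xbm\|^2$, a denoiser $\Dsf: \R^n \to \R^n$, and a weight $\tau > 0$. All norms are Euclidean. RED looks for a point in the zero set $\zer(\Gsf)$ of
\begin{equation*}
\Gsf\xbm \defn \nabla g(\xbm) + \tau(\xbm - \Dsf\xbm).
\end{equation*}
The theorem of~\cite{Liu} concerns MS-RED without momentum ($q_k = 1$ in their notation), which is the iteration
\begin{equation}
\label{Eq:Iteration}
\xbm^{k+1} = \Ssf\xbm^k, \qquad \text{where} \quad \Ssf\xbm \defn \xbm - \gamma\Gsf\xbm.
\end{equation}

\subsection{Convergence Analysis}

We work under the three hypotheses of~\cite{Liu}.

\begin{assumption}
\label{As:Zeros}
The set $\zer(\Gsf)$ is nonempty, and $\|\xbm^0 - \xbmast\| \leq R_0 < \infty$ for every $\xbmast \in \zer(\Gsf)$.
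\end{assumption}

\noindent
The proof uses only one such zero, and only in its last step.

\begin{assumption}
\label{As:Data}
The data-fidelity term $g$ is convex and differentiable, and $\nabla g$ is $L_g$-Lipschitz for some $L_g > 0$.
\end{assumption}

\noindent
In particular, $g$ need not be quadratic or twice differentiable.

\begin{assumption}
\label{As:Denoiser}
For all $\xbm, \zbm \in \R^n$, we have $\|\Dsf\xbm - \Dsf\zbm\| \leq \|\xbm - \zbm\|$.
\end{assumption}

\noindent
The denoiser need not be differentiable, nor be the gradient of a function.

\begin{theorem}[Liu, Sun, and Kamilov~\cite{Liu}]
\label{Thm:Main}
Let Assumptions~\ref{As:Zeros}--\ref{As:Denoiser} hold and let $0 < \gamma \leq 1/(L_g + 2\tau)$. For every $t \geq 1$, the iterates~\eqref{Eq:Iteration} satisfy
\begin{equation}
\label{Eq:Rate}
\|\Gsf\xbm^{t-1}\|^2 \leq \frac{L_g + 2\tau}{\gamma t}\,R_0^2.
\end{equation}
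\end{theorem}

\noindent
Section~\ref{Sec:Proof} proves this using the tangent inequality for a convex function, the fundamental theorem of calculus, and the Cauchy--Schwarz inequality. Its final estimate~\eqref{Eq:Final} also contains the familiar extension to all step-sizes below $2/(L_g + 2\tau)$.

\section{Comparison with Earlier Proofs}
\label{Sec:Comparison}

An operator $\Gsf$ is called $\beta$-cocoercive if $(\Gsf\xbm - \Gsf\zbm)^\Tsf(\xbm - \zbm) \geq \beta\|\Gsf\xbm - \Gsf\zbm\|^2$ for all $\xbm, \zbm$. The proof in~\cite{Liu} reaches this property with $\beta = 1/(L_g + 2\tau)$ in four moves. It applies the Baillon--Haddad theorem to $\nabla g$, converts the conclusion into nonexpansiveness of $\Isf - (2/L_g)\nabla g$, takes a convex combination with $\Dsf$, and converts back. The shortest route we know of in the literature takes three: the Baillon--Haddad theorem, the $\frac{1}{2}$-cocoercivity of $\Isf - \Dsf$, and the rule for sums of cocoercive operators~\cite[Proposition~3.2]{Combettes}. One then concludes by~\cite[Theorem~2.2]{Gorbunov}.

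Written out in full, even this route contains a detour. The elementary proof of the Baillon--Haddad theorem first derives an estimate containing a free vector, and then chooses the vector that is best for $g$ alone. The sum rule afterwards gives up the benefit of that choice, through a weighted Cauchy--Schwarz inequality. Choosing the vector for $\Gsf$ from the start removes both the separate optimization and the sum rule. Cocoercivity of $\Gsf$ then costs only one inequality more than the Baillon--Haddad theorem alone, which is the first result the earlier proofs quote.

The individual estimates are not new. The data-fidelity estimate~\eqref{Eq:Data} is implicit in the textbook argument of~\cite[Theorem~2.1.5]{Nesterov} and explicit in Wachsmuth and Wachsmuth~\cite[proof of Lemma~3.4]{Wachsmuth}, where it is a sum of four inequalities. We pair those inequalities by a symmetry. Both~\eqref{Eq:Data} and~\eqref{Eq:Denoiser} are instances of a known three-point inequality, which is usually deduced \emph{from} cocoercivity (see, for example,~\cite[eq.~(3)]{Morin}). What this note contributes is the shorter argument obtained by using them directly, with a common vector.

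\section{Conclusion}

The convergence rate of MS-RED follows at full strength from two elementary estimates and a telescoping sum. The simplification is in the treatment of the operator $\Gsf$, while the rate and the telescoping step are known. Like the original theorem, the argument makes no claim about the accelerated iteration.

\section{Proof of the Theorem}
\label{Sec:Proof}

Write $L = L_g$ and $\lambda = L + 2\tau$. Fix any $\xbm, \zbm \in \R^n$, and set
\begin{equation*}
\dbm \defn \xbm - \zbm, \qquad \pbm \defn \nabla g(\xbm) - \nabla g(\zbm), \qquad \abm \defn (\Gsf\xbm - \Gsf\zbm)/\lambda,
\end{equation*}
so that $\lambda\abm = \pbm + \tau(\dbm - \Dsf\xbm + \Dsf\zbm)$. We test both summands against the vector $\dbm - 2\abm$.

\begin{itemize}[leftmargin=*]

\item \emph{The data-fidelity term.} The function $\varphi(\ubm) \defn g(\xbm - \ubm) + g(\zbm + \ubm)$ is convex, its gradient is $2L$-Lipschitz, and $\nabla\varphi(\zerobm) = -\pbm$. Replacing $\ubm$ by $\dbm - \ubm$ only swaps its two terms. Therefore
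\begin{equation*}
-\pbm^\Tsf(\dbm - \abm)
\leq \varphi(\dbm - \abm) - \varphi(\zerobm)
= \varphi(\abm) - \varphi(\zerobm)
= \int_0^1 \nabla\varphi(s\abm)^\Tsf\abm \,\mathrm{d}s
\leq -\pbm^\Tsf\abm + L\|\abm\|^2,
\end{equation*}
that is,
\begin{equation}
\label{Eq:Data}
\pbm^\Tsf(\dbm - 2\abm) \geq -L\|\abm\|^2.
\end{equation}

\item \emph{The denoiser.} Since $\|\Dsf\xbm - \Dsf\zbm\| \leq \|\dbm\|$, we have
\begin{equation*}
(\Dsf\xbm - \Dsf\zbm)^\Tsf(\dbm - 2\abm)
\leq \tfrac{1}{2}\|\dbm\|^2 + \tfrac{1}{2}\|\dbm - 2\abm\|^2
= \dbm^\Tsf(\dbm - 2\abm) + 2\|\abm\|^2,
\end{equation*}
that is,
\begin{equation}
\label{Eq:Denoiser}
\tau(\dbm - \Dsf\xbm + \Dsf\zbm)^\Tsf(\dbm - 2\abm) \geq -2\tau\|\abm\|^2.
\end{equation}

\item \emph{Their sum.} Adding~\eqref{Eq:Data} and~\eqref{Eq:Denoiser} gives $\lambda\abm^\Tsf(\dbm - 2\abm) \geq -\lambda\|\abm\|^2$, or $\abm^\Tsf\dbm \geq \|\abm\|^2$. Hence, with $c \defn \gamma(2/\lambda - \gamma) > 0$,
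\begin{equation}
\label{Eq:Step}
\|\Ssf\xbm - \Ssf\zbm\|^2
= \|\dbm\|^2 - 2\gamma\lambda\,\abm^\Tsf\dbm + \gamma^2\lambda^2\|\abm\|^2
\leq \|\xbm - \zbm\|^2 - c\,\|\Gsf\xbm - \Gsf\zbm\|^2.
\end{equation}

\item \emph{The iterates.} Since $\xbm^k - \xbm^{k+1} = \gamma\Gsf\xbm^k$, applying~\eqref{Eq:Step} to the pair $(\xbm^k, \xbm^{k+1})$ shows that $\|\Gsf\xbm^{k+1}\| \leq \|\Gsf\xbm^k\|$. Applying it to the pairs $(\xbm^k, \xbmast)$, where $\Gsf\xbmast = \zerobm$ and thus $\Ssf\xbmast = \xbmast$, now yields
\begin{equation}
\label{Eq:Final}
c\,t\,\|\Gsf\xbm^{t-1}\|^2
\leq \sum_{k=0}^{t-1} c\,\|\Gsf\xbm^k\|^2
\leq \sum_{k=0}^{t-1} \left(\|\xbm^k - \xbmast\|^2 - \|\xbm^{k+1} - \xbmast\|^2\right)
\leq R_0^2.
\end{equation}
For $\gamma \leq 1/\lambda$ we have $c \geq \gamma/\lambda$, and~\eqref{Eq:Rate} follows. \qed

\end{itemize}

\end{document}
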